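# A Polynomial-Time Approximation Scheme for Fuzzy Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a polynomial-time approximation scheme (PTAS) for fuzzy $k$-means when both $k$ and the dimension are part of the input. Blömer, Brauer and Bujna obtained approximation schemes for constant $k$. They asked whether a PTAS for general $k$ can be ruled out, as it has been for $k$-means. We show that one exists for every fixed fuzzifier $m>1$. Our scheme is deterministic, and it extends to every finite metric and every fixed power of the distance.

One of our lemmas adapts an argument of Anderson, Bera, Das and Liu for individually fair clustering: keep the distributions of an optimal solution, move its centers, and merge the centers that land together. Our scheme merges centers with multiplicities, at all distance scales at once.

## 1 Introduction

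Many clustering tasks, such as image segmentation and the analysis of biological data, involve points that belong partly to several clusters. The standard objective for such tasks is *fuzzy $k$-means*, also called fuzzy $c$-means, due to Dunn [14] and Bezdek [6]. It asks for $k$ centers and, for each point $x$, a distribution $u_x$ over them, so as to minimize $\sum_{x,c}u_{xc}^m\|x-c\|^2$. The *fuzzifier* $m>1$ is a constant, usually $2$. Setting $m=1$ gives $k$-means.

The usual alternating heuristic can return arbitrarily poor solutions [7]. Blömer, Brauer and Bujna [7, 8] gave $(1+\varepsilon)$-approximations whose running time is exponential in $k$. For $k$-means, no scheme polynomial in the number of points, the dimension and $k$ exists unless P = NP [4]. They asked whether the same can be shown for fuzzy $k$-means [8, Section 5].

In this paper, we answer their question by constructing such a scheme. Our Lemma 2 adapts an argument of Anderson et al. [3], who also assign points to distributions over centers, subject to $f$-divergence constraints. They compute reference centers by vanilla clustering, move each optimal center to a reference center, and add up the probabilities that land together. By Jensen's inequality, this merging increases no $f$-divergence. They mention fuzzy $k$-means as a relative of their model, but do not study it.

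**Our approach: merging centers with multiplicities.** Three observations drive the proof.

First, if $j$ centers at one location share a total membership $w$ equally, their distance is charged with coefficient $j(w/j)^m$. Up to normalization, this is a term of an $f$-divergence between memberships and multiplicities. Merging is therefore harmless, as in [3], if we add the multiplicities too, and a group of nearby centers can be summarized by a location and a count.

Second, a point that pays $D^2$ has at most $t^{2/(m-1)}$ centers within distance $tD$. Seen from any point, the centers have polynomial growth, whatever the dimension. This lets us merge at every scale with small total error. Nothing similar holds for $k$-means.

Third, if the optimum differs substantially from the reference solution in $s$ centers, then it can spare $\Omega_\varepsilon(s)$ centers. We spend these on the few points where the approximation fails.

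### 1.1 Our Contribution

- **A PTAS for fuzzy $k$-means:** For fixed $m>1$ and $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximation in deterministic polynomial time, for arbitrary $k$ and dimension (Corollary 8). We use no extra centers and make no assumption on the data.
- **General metrics:** The same holds in every finite metric and for every fixed power $p\ge1$ of the distance (Theorem 4).
- **An additive scheme for power-law kernels:** Our main tool minimizes sums of Lipschitz functions of kernel densities. Its error is proportional to the number of centers that may change, however large $k$ is (Theorem 7).

### 1.2 Related Work

The closest results are those of Blömer et al. [7, 8] for constant $k$. For general $k$, the best published polynomial-time ratio that we know of is $O(k^{m-1})$. It follows by comparing the fuzzy cost with the $k$-means cost [1, 7]. Huleihel et al. [18] give polynomial-time algorithms that query an oracle about the target clustering.

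The merging argument of [3] extends one of Bera et al. [5] for group fairness. We also adapt several tools from hard clustering. Isolated pairs of centers, and the deletion of other centers, appear in [13, 15]. Hierarchical decompositions guided by a reference solution appear in [12], for doubling metrics. Our repair step is a variant of density nets [10] and greedy capture [11]. Finally, we use the random partitions of [9] as analyzed in [21], min-wise hashing [20], and weak regularity [16].

## 2 Problem Definitions and Preliminaries

Fix $m>1$ and $p\ge1$, and put $\theta=m-1$ and $\alpha=p/\theta$. Let $(F,d)$ be a finite metric space and let $V$ be a list of $n$ points of $F$. We write $B(z,r)$ for the closed ball, and we treat multisets as counting measures.

Constants in $O(\cdot)$ depend only on $m$ and $p$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$, which we take to be small. Operations on reals, including fixed powers, have unit cost. *Polynomial* means polynomial in $n$, $|F|$, and the logarithm of the ratio between the largest and smallest positive distances.

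**Definition 1 (Fuzzy $(k,p,m)$-clustering).** The problem asks for **(1)** a multiset $C$ of at most $k$ points of $F$ and **(2)** a distribution $u_x$ over $C$ for each $x\in V$. The objective is to minimize $\sum_{x\in V}\sum_{c\in C}u_{xc}^m\,d(x,c)^p$.

We denote the optimum by $\mathrm{OPT}$. We assume that $V$ has more than $k$ distinct points, since otherwise $\mathrm{OPT}=0$. Define, with values in $[0,\infty]$,

$$\Phi(z,C)=\sum_{c\in C}d(z,c)^{-\alpha}=\int_0^\infty C(B(z,r))\,\alpha r^{-\alpha-1}dr,\qquad D(z,C)=\Phi(z,C)^{-1/\alpha}.\tag{1}$$

By Hölder's inequality, the best memberships are $u_{xc}=d(x,c)^{-\alpha}/\Phi(x,C)$. If $x$ lies on a center, we put all its membership on one such center. In both cases,

$$u_{xc}^m\,d(x,c)^p=u_{xc}\,D(x,C)^p.\tag{2}$$

Hence $C$ has cost $\operatorname{cost}(C)=\sum_{x\in V}D(x,C)^p$. Adding centers never increases $D$. If $|C|\le k$, then $k^{-1/\alpha}d(z,C)\le D(z,C)\le d(z,C)$.

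The next lemma is our form of the argument of [3].

**Lemma 2 (Merging).** *Let $\varphi$ map the centers of $C$ to $F$, and let $\varphi(C)$ be the image, with multiplicities added. If $d(z',\varphi(c))\le\beta\,d(z,c)+a$ for all $c\in C$, where $a,\beta\ge0$, then $D(z',\varphi(C))\le\beta D(z,C)+a$. In particular, $D(\cdot,C)$ is $1$-Lipschitz.*

**Proof:** Let $u$ be optimal for $z$. If $j$ centers of total membership $w$ land together, give each of them membership $w/j$. By Jensen's inequality, $j(w/j)^m$ is at most the sum of their values $u_c^m$. Thus $D(z',\varphi(C))^p\le\sum_cu_c^m(\beta d(z,c)+a)^p$. Now apply Minkowski's inequality and $\sum_cu_c^m\le1$. ∎

We reduce fuzzy clustering to the following problem.

**Definition 3 ($\Gamma$-bounded instance).** We are given:

1. A multiset $L$ of $k$ centers, and integers $s,k'$ with $1\le s\le k$ and $k-s\le k'\le k$.
2. A mass $\nu(z)$ for each *site* $z\in Z=V\sqcup L$. The masses are positive multiples of $1/n$, with $\nu(\ell)\ge1$ for $\ell\in L$ and $\nu(Z)\le k+4s$. We also regard $\nu$ as a measure on $F$.
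3. A set of *active* sites. Each active $z$ has a scale $a_z>0$ and a nonincreasing $1$-Lipschitz function $g_z:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. Its kernel $\kappa_z(y)=\min\{1,(a_z/d(z,y))^\alpha\}$ satisfies

$$\sum_{y\in Z}\nu(y)\kappa_z(y)\le\Gamma.\tag{3}$$

A multiset $C$ is *admissible* if $|C|\le k'$ and $|L\setminus C|\le s$. The objective is to minimize, over admissible $C$,

$$J(C)=\sum_{z\text{ active}}\nu(z)\,g_z(\psi(z,C)),\qquad\text{where }\psi(z,C)=\sum_{c\in C}\kappa_z(c).$$

The centers of $L$ that $C$ keeps contribute nothing to $J(C)$. All other sites together have mass at most $5s$. We use this fact repeatedly.

## 3 Algorithm for Fuzzy Clustering

In this section, we present the scheme (Algorithm 1), whose guarantee is Theorem 4. As in [3], we begin with vanilla clustering, which minimizes $\sum_xd(x,C)^p$. A crude ratio $\rho$ suffices; for example, farthest-point traversal [17] has $\rho\le2^pn$.

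> **Algorithm 1: ALG-FUZZY**
>
> 1. Let $L$ be a $\rho$-approximate vanilla solution with exactly $k$ centers.
> 2. Repeat $O(\log(\rho k/\varepsilon))$ times:
>    - Keep the optimal memberships of $L$, and move each center to the point of $F$ that minimizes its part of the objective. Call the result $L^+$.
>    - For $s=1,\dots,k$, build the instance of Lemma 6, solve it by Algorithm 2, and extend the answer to $C_s$. Discard $C_s$ if $|C_s|>k$.
>    - Replace $L$ by the cheapest of $L$, $L^+$ and the $C_s$, padded to $k$ centers.
> 3. Return $L$ with its optimal memberships.

**Theorem 4.** *For fixed $m>1$, $p\ge1$ and $\varepsilon>0$, Algorithm 1 runs in deterministic polynomial time and returns a solution of cost at most $(1+O(\varepsilon))\,\mathrm{OPT}$.*

We analyze one round, writing $U=\operatorname{cost}(L)$. The next two lemmas are proved in Appendix A. The first provides a comparison solution with spare centers.

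**Lemma 5.** *There is $\gamma\in(0,1/40]$, depending only on $\varepsilon,m,p$, with the following property. For every $L$ there are $s\in\{0,\dots,k\}$ and a multiset $S$ such that*

$$|S|\le k-\lfloor10\gamma s\rfloor,\qquad|L\setminus S|\le s,\qquad\operatorname{cost}(L^+)+\operatorname{cost}(S)\le(1+\varepsilon)^2(U+\mathrm{OPT}).$$

The second uses the spare centers to make the objective bounded.

**Lemma 6.** *There are $\Gamma,\delta>0$, depending only on $\varepsilon,m,p$, with the following property. Given $L$ and $1\le s\le k$, we can build in polynomial time a $\Gamma$-bounded instance with $k'=k-\lfloor10\gamma s\rfloor$, and extend any admissible $C$ to a multiset $C_s$. If some admissible $S$ has $\operatorname{cost}(S)\le3U$ and $J(C)\le J(S)+\delta s$, then*

$$|C_s|\le k\qquad\text{and}\qquad\operatorname{cost}(C_s)\le\operatorname{cost}(S)+O(\varepsilon)U.$$

We solve the bounded problem in Section 4.

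**Theorem 7.** *For fixed $\Gamma,\delta>0$, there is a deterministic algorithm that, given a $\Gamma$-bounded instance, finds an admissible $C$ with $J(C)\le J(S)+\delta s$ for every admissible $S$. Its running time is polynomial, counting the scales $a_z$ among the distances.*

**Proof of Theorem 4:** Take $s$ and $S$ from Lemma 5. Then $\operatorname{cost}(S)\le2(1+\varepsilon)^2U\le3U$. If $s=0$, then $S=L$. Otherwise, Lemma 6 and Theorem 7 apply. In both cases, the round examines a solution of cost at most $\operatorname{cost}(S)+O(\varepsilon)U$. It also examines $L^+$. The cheaper of the two costs at most their average, which is at most

$$\tfrac12(U+\mathrm{OPT})+O(\varepsilon)U.$$

Initially $U\le\rho k^\theta\,\mathrm{OPT}$. So $O(\log(\rho k/\varepsilon))$ rounds bring $U$ down to $(1+O(\varepsilon))\,\mathrm{OPT}$. The scales built in Lemma 6 lie within polynomial factors of the range of positive distances, so each round takes polynomial time. ∎

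**Corollary 8.** *For every fixed $m>1$, Euclidean fuzzy $k$-means with unrestricted centers has a deterministic PTAS, with $k$ and the dimension part of the input.*

**Proof:** We use the sampling argument of [19]. Let $t=\lceil1/\varepsilon\rceil$, and let $F\supseteq V$ consist of the means of all $t$-tuples of input points. Then $|F|\le n^t$, and the logarithm of the distance ratio is polynomial in the input length.

Fix optimal memberships and a center $c$ that has some positive membership. Sample $t$ points independently, with probabilities proportional to $u_{xc}^m$, and let $\bar c$ be their mean. The expectation of $\sum_xu_{xc}^m\|x-\bar c\|^2$ is $1+1/t$ times the minimum of this sum over all locations. Hence $F$ contains a $(1+\varepsilon)$-approximate solution. Apply Theorem 4 with $p=2$. ∎

## 4 Algorithm for Bounded Instances

In this section, we prove Theorem 7 with error $O(\delta)s$, which suffices after rescaling $\delta\le1$. Let $R$ be a power of two that is large in terms of $\Gamma$ and $\delta$. We write $\log$ for the binary logarithm, and set

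$$\Lambda=\frac1\delta,\qquad W=\frac{R^\alpha\Gamma}{1-R^{-\alpha}},\qquad T=\left\lceil2(\Lambda W/\delta)^2\right\rceil.$$

**The tree.** Split the mass $\nu$ into *tokens* of mass $1/n$. Hash the tokens by a random polynomial of degree at most $4$ over a prime field whose size is polynomial and at least the number of tokens. Order them by hash value, breaking ties by index. Independently, choose $\beta\in[1/4,1/2]$ and $\tau\in\{0,\dots,\log R-1\}$ uniformly.

Level $i$ has scale $\Delta_i=2^\tau R^i$. The scales run from below all positive distances and all $a_z$ to above all of them. The top partition is $\{F\}$. At any other level $i$, each point of $F$ joins the first token within distance $\beta\Delta_i$, or becomes a singleton if there is none.

The *clusters* of level $i$ are the parts of the common refinement of the partitions at levels $\ge i$. They form a tree whose leaves are single points. A cluster $Q$ has diameter at most its scale $\Delta_Q$. Only polynomially many trees can occur, since $\beta$ matters only through comparisons of the form $d(y,y')\le\beta\Delta_i$.

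For children $Q,Q'$ of the same cluster, possibly equal, put

$$K(Q,Q')=\max\Big\{\Delta_Q,\ \max_{y\in Q,\,y'\in Q'}d(y,y')\Big\}^{-\alpha}.$$

The *home* $P_z$ of an active site $z$ is the cluster containing $z$ whose scale lies in $(a_z/R,a_z]$. Let $\operatorname{path}(Q)$ consist of $Q$ and its ancestors, excluding the root.

**Plans.** A *plan* closes a sub-multiset $X$ of $L$, and *parks* $\pi(Q)$ new centers at each non-root cluster $Q$. Let $N(Q)$ be the number of centers parked strictly below $Q$. We require:

- **(P1)** $|X|\le s$ and $k-|X|+N(\text{root})\le k'$. In particular, $N(\text{root})\le s$.
- **(P2)** $N(Q)\le\Lambda\nu(Q)$ for every cluster $Q$.
- **(P3)** Every cluster has at most $T$ children with $\pi>0$.

We merge the centers inside $Q$ into the count $y(Q)=L(Q)-X(Q)+N(Q)$. With $Q'$ ranging over the children of the parent of $Q$, define

$$e(Q)=\sum_{Q'}K(Q,Q')\pi(Q')+\sum_{Q'\ne Q}K(Q,Q')y(Q'),\qquad h(P)=\sum_{Q\in\operatorname{path}(P)}e(Q).\tag{4}$$

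An active site $z$ is charged $\nu(z)\,g_z(a_z^\alpha h(P_z))$ if $y(P_z)=0$, and nothing otherwise. The *value* of the plan is the total charge.

> **Algorithm 2: ALG-BOUNDED**
>
> 1. For every possible tree, find a plan by Lemma 10. Form a multiset from $L\setminus X$ by opening each parked center at an arbitrary point of its cluster.
> 2. Return the multiset with the smallest $J$.

Theorem 7 follows at once from the next two lemmas, which are proved in Appendix B.

**Lemma 9.** *(i) Every plan yields an admissible $C$ with $J(C)$ at most the value of the plan. (ii) For every admissible $S$, some tree has a plan of value at most $J(S)+O(\delta)s$.*

**Lemma 10.** *For every tree, we can find in polynomial time a plan whose value is within $O(\delta)s$ of the minimum.*

## 5 Conclusion

In this work, we showed that every fixed amount of fuzziness removes the hardness of approximation of $k$-means. Merging reduces groups of centers to counts, and the fuzzy objective supplies the growth bound needed to merge at all scales. The result is theoretical: our bound on the exponent of the running time is doubly exponential in a power of $1/\varepsilon$. We leave open whether the Euclidean problem has a scheme whose exponent is independent of $\varepsilon$.

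## A Missing Details from Section 3

We first record a standard consequence of Vitali's covering argument.

**Claim 11.** *Let $\mu,\mu'$ be finite measures on $F$ and let $t>0$. The points $z$ that satisfy $\mu(B(z,r))\ge t\,\mu'(B(z,2r))$ for some $r>0$ have $\mu'$-measure at most $\mu(F)/t$.*

**Proof:** Fix one such ball for each point. Scan the balls by decreasing radius, and keep each one that is disjoint from those already kept. After doubling their radii, the kept balls cover all the points in question. Sum the hypothesis over the kept balls. ∎

### A.1 Proof of Lemma 5

Let $\eta\le1/25$ be small in terms of $\varepsilon$. Start with an optimal multiset $S$ of exactly $k$ centers; we will delete some of them. We regard all centers of $L$ and $S$ as distinct objects, even when they share a location. Call $\ell\in L$ and $o\in S$ *twins* if

$$d(\ell,o)<\eta\,D(o,\ L+S-\ell-o).$$

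Twins are strictly closer to each other than to any other center, so they form a matching. Let $L^\circ$ and $S^\circ$ be the unmatched centers, and let $s=|L^\circ|$. Call $o\in S^\circ$ *cheap* if

$$\Phi(o,L)\le M_1\Phi(o,S-o),\qquad\text{where }M_1=(1+\eta^{-\alpha})(1+3\cdot2^\alpha).$$

**Claim 12.** *At most $s/2$ centers of $S^\circ$ are not cheap.*

**Proof:** Suppose that $o\in S^\circ$ is not cheap, so that $A=\Phi(o,S-o)$ is finite. Any twins $(\ell',o')$ satisfy $d(\ell',o')<\eta\,d(o,o')$, and hence $d(o,\ell')\ge d(o,o')/2$. Therefore $\Phi(o,L-L^\circ)\le2^\alpha A$.

Let $\ell$ be the center of $L^\circ$ nearest to $o$, and put $A'=\Phi(o,L^\circ-\ell)$. As $\ell$ and $o$ are not twins, $d(o,\ell)^{-\alpha}\le\eta^{-\alpha}((1+2^\alpha)A+A')$. Thus

$$M_1A<\Phi(o,L)\le(1+\eta^{-\alpha})\big((1+2^\alpha)A+A'\big).$$

This gives $A'>2\cdot2^\alpha A\ge2\cdot2^\alpha\Phi(o,S^\circ-o)$. Writing both sides as integrals by (1), we find $r>0$ with

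$$\big(L^\circ(B(o,r))-1\big)_+>2\big(S^\circ(B(o,2r))-1\big)\ge0.$$

By integrality, $L^\circ(B(o,r))\ge2S^\circ(B(o,2r))$. Now apply Claim 11. ∎

**Deleting centers.** We first show that

$$\sum_{o\text{ cheap}}\big(\operatorname{cost}(S-o)-\operatorname{cost}(S)\big)\le M_2(\operatorname{cost}(S)+U),\qquad M_2=O_\varepsilon(1).\tag{5}$$

Fix $x\in V$, with memberships $u$ in $S$. Deleting a center with $u_o\le1/2$ multiplies the cost of $x$ by $(1-u_o)^{-\theta}=1+O(u_o)$. These centers contribute $O(D(x,S)^p)$ in total. At most one center has $u_o>1/2$, and it satisfies $d(x,o)\le2^{1/\alpha}D(x,S)$. If it is cheap, then Lemma 2 gives

$$D(x,S-o)\le d(x,o)+D(o,S-o)\le d(x,o)+M_1^{1/\alpha}\big(d(x,o)+D(x,L)\big).$$

Taking $p$-th powers and summing over $x$ proves (5).

Let $j$ be the number of centers deleted so far, so that $|S^\circ|=s-j$. While $j<\lfloor10\gamma s\rfloor$, delete the cheap center whose deletion costs least, and recompute the twins and $s$. By Claim 12, there are at least $s/2-j\ge s/4$ cheap centers. By (5), each deletion therefore multiplies $\operatorname{cost}(S)+U$ by at most $1+4M_2/s$.

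Twins remain twins, so $s$ never increases. If $s_0$ is its value just before the last deletion, then there are at most $10\gamma s_0$ deletions, all made with $s\ge s_0$. The total factor is at most $e^{40\gamma M_2}$, and we choose $\gamma$ to make this at most $1+\varepsilon$. At the end,

$$|S|\le k-\lfloor10\gamma s\rfloor,\qquad\operatorname{cost}(S)+U\le(1+\varepsilon)(\mathrm{OPT}+U).\tag{6}$$

**Moving twins onto $L$.** Form $S'$ from $S$ by moving every matched center onto its twin. Then $|L\setminus S'|\le s$. Similarly, move every matched center of $L$ onto its twin, keeping the memberships $u$ of $L$, and let $\sigma_x$ be the resulting cost of $x$. By the definition of $L^+$, we have $\operatorname{cost}(L^+)\le\sum_x\sigma_x$. We claim that

$$\sigma_x+D(x,S')^p\le(1+\varepsilon)\big(D(x,L)^p+D(x,S)^p\big).\tag{7}$$

Say that $x$ is *near* the twins $(\ell,o)$ if $d(x,\ell)<d(\ell,o)/\sqrt\eta$. If it is not, then $d(x,\ell)$ and $d(x,o)$ agree within a factor $1+2\sqrt\eta$. When $x$ is near no pair, (7) thus follows from Lemma 2 for small $\eta$.

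Suppose that $x$ is near $(\ell,o)$, and put $r=d(\ell,o)$. Both $d(x,\ell)$ and $d(x,o)$ are at most $2r/\sqrt\eta$, whereas Lemma 2 gives

$$D(x,L+S-\ell-o)\ge r/\eta-2r/\sqrt\eta\ge r/(2\eta).$$

So $\ell$ is the unique center of $L$ nearest to $x$, and $x$ is near no other pair. With $\eta'=(4\sqrt\eta)^\alpha$, we also get

$$d(x,\ell)^p\le(1+\eta')^\theta D(x,L)^p,\qquad d(x,o)^p\le(1+\eta')^\theta D(x,S)^p,\qquad1-u_{x\ell}\le\eta'.$$

Now $D(x,S')\le d(x,\ell)$, and (2) gives $\sigma_x\le d(x,o)^p+2^p\eta'D(x,L)^p$. This proves (7) for small $\eta$.

Summing (7) over $x$ and using (6) proves the lemma, with $S'$ as the multiset. ∎

### A.2 Proof of Lemma 6

**Masses and radii.** Put $\lambda=U/s$. For $x\in V$, let $\ell_x$ be a nearest center of $L$, and let $d_x=d(x,\ell_x)$. Let $\nu(x)$ be the least positive multiple of $1/n$ that is at least $D(x,L)^p/\lambda$. For $\ell\in L$, let $\nu(\ell)=1+\sum_{x:\ell_x=\ell}\nu(x)$. Then $\sum_{x\in V}\nu(x)\le s+1$, so $\nu(Z)\le k+4s$.

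For each site $z$, define $t_z\in[0,\infty]$ by

$$t_z^{-\alpha}=\int_0^\infty\big\lfloor\gamma\nu(B(z,r/2))\big\rfloor\,\alpha r^{-\alpha-1}dr.$$

Put $\Gamma=(1+2^\alpha)/\gamma$. Every ball $B$ satisfies $\nu(B)\le(1+\lfloor\gamma\nu(B)\rfloor)/\gamma$. Hence, for finite $b\in(0,t_z]$,

$$\sum_y\nu(y)\min\{b^{-\alpha},d(z,y)^{-\alpha}\}=\int_b^\infty\nu(B(z,r))\,\alpha r^{-\alpha-1}dr\le\frac{b^{-\alpha}+2^\alpha t_z^{-\alpha}}\gamma\le\Gamma b^{-\alpha}.\tag{8}$$

**A truncated objective.** For $x\in V$, put $b_x=\min\{t_x,d_x/\varepsilon\}$ and $G_x(r)=r^p$. For $\ell\in L$, put

$$V_\ell=\{x:\ell_x=\ell,\ b_x<t_x\},\qquad G_\ell(r)=\sum_{x\in V_\ell}(r^p-b_x^p)_+.$$

If $V_\ell$ is empty, let $b_\ell=0$. Otherwise, let $q_\ell$ solve $G_\ell(q_\ell)=\lambda/\gamma$, and let $b_\ell=\min\{t_\ell,q_\ell\}$. Define

$$H(C)=\sum_{z\in Z}G_z\big(\min\{D(z,C),b_z\}\big).$$

For $x\in V_\ell$ and nonempty $C$, we claim that

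$$\min\{D(x,C),b_x\}^p+\big(D(\ell,C)^p-b_x^p\big)_+=(1\pm O(\varepsilon))\,D(x,C)^p.\tag{9}$$

This is exact if both $D(x,C)$ and $D(\ell,C)$ are at most $b_x$. By Lemma 2, the two differ by at most $d_x=\varepsilon b_x$. In the remaining case, therefore, $D(x,C)\ge(1-\varepsilon)b_x$ and $D(\ell,C)=(1\pm2\varepsilon)D(x,C)$, which gives (9).

Summing over $x$ shows that $H(C)\le(1+O(\varepsilon))\operatorname{cost}(C)$. The reverse inequality holds after a repair.

**Claim 13.** *If $|L\setminus C|\le s$ and $H(C)\le5U$, we can add at most $\lfloor10\gamma s\rfloor$ centers to $C$ so that the result $C_s$ has $\operatorname{cost}(C_s)\le(1+O(\varepsilon))H(C)$.*

**Proof:** The measure $\nu'=\nu-(L\cap C)$ is nonnegative and has mass at most $5s$. While at least $1/\gamma$ of its mass remains, choose a ball of least radius whose remaining mass is at least $1/\gamma$. Open a new center at the center of this ball, and remove exactly $1/\gamma$ of the mass in it. This opens at most $5\gamma s$ centers.

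Fix a ball $B=B(z,r)$. While $B$ has remaining mass at least $1/\gamma$, every chosen ball has radius at most $r$. So each step in this period that removes mass from $B$ opens a center in $B(z,2r)$. There are at least $\lfloor\gamma\nu'(B)\rfloor$ such steps. Hence

$$C_s(B(z,2r))\ge(L\cap C)(B)+\lfloor\gamma\nu'(B)\rfloor\ge\lfloor\gamma\nu(B)\rfloor.$$

By (1), $D(z,C_s)\le t_z$ for every site $z$.

Next, open every $\ell$ with $V_\ell\ne\emptyset$ and $D(\ell,C)>b_\ell=q_\ell$. Each of these contributes $\lambda/\gamma$ to $H(C)$, so there are at most $5\gamma s$ of them.

Now $D(\ell,C_s)\le b_\ell$ whenever $V_\ell\ne\emptyset$, and $D(x,C_s)\le t_x=b_x$ whenever $x$ lies in no $V_\ell$. By (9), $\operatorname{cost}(C_s)\le(1+O(\varepsilon))H(C_s)$. Finally, $H(C_s)\le H(C)$. ∎

**The bounded instance.** The active sites are those with $b_z>0$. We claim that, for some $M_3=O_\varepsilon(1)$ with $M_3\ge1$,

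$$G_z(r')-G_z(r)\le M_3\lambda\nu(z)\,\frac{r'^p-r^p}{b_z^p}\qquad(0\le r\le r'\le b_z).\tag{10}$$

For an active $x\in V$, apply (8) with $b=\min\{t_x,d_x\}$. The left side is at least $\Phi(x,L)$, so $b_x\le b/\varepsilon\le\Gamma^{1/\alpha}D(x,L)/\varepsilon$. Thus $b_x^p=O_\varepsilon(\lambda\nu(x))$, which gives (10).

For an active $\ell\in L$, let $j$ be the number of $x\in V_\ell$ with $b_x<b_\ell$. The left side of (10) is at most $j(r'^p-r^p)$, and

$$j\,b_\ell^p\le G_\ell(b_\ell)+\sum_{x\in V_\ell}b_x^p\le\lambda/\gamma+\sum_{x\in V_\ell}b_x^p=O_\varepsilon(\lambda\nu(\ell)).$$

This proves (10).

Let $\xi=(\varepsilon/(5M_3))^{1/p}$, $a_z=\xi b_z$ and $M_4=M_3(1+\theta\xi^{-\alpha})$. Condition (3) is (8) with $b=a_z$. Writing $[\psi]$ for $\psi$ clipped to the interval $[\xi^\alpha,1]$, define

$$g_z(\psi)=\frac{G_z\big(a_z[\psi]^{-1/\alpha}\big)-G_z(a_z)}{M_4\lambda\nu(z)}.$$

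This function is nonincreasing and vanishes on $[1,\infty)$. By (10), it is $1$-Lipschitz with values in $[0,1]$.

If $\psi(z,C)<1$, then no kernel value is capped, and $a_z[\psi(z,C)]^{-1/\alpha}=\min\{D(z,C),b_z\}$. If $\psi(z,C)\ge1$, then $D(z,C)\le a_z$. In both cases, the term of $z$ in $H(C)-M_4\lambda J(C)$ lies between $0$ and $G_z(a_z)\le\varepsilon\lambda\nu(z)/5$. It is zero for kept centers of $L$ and for inactive sites. Therefore, for admissible $C$,

$$0\le H(C)-M_4\lambda J(C)\le\varepsilon U.$$

Take $\delta=\varepsilon/M_4$. The hypotheses of the lemma give

$$H(C)\le H(S)+2\varepsilon U\le\operatorname{cost}(S)+O(\varepsilon)U\le5U,$$

and Claim 13 yields $C_s$.

It remains to bound the scales. Let $d_{\min}$ and $d_{\max}$ be the extreme positive distances. Every finite positive $t_z$ lies between $k^{-1/\alpha}d_{\min}$ and $2d_{\max}$. Moreover, $k^{-m}d_{\min}^p\le\lambda\le n\,d_{\max}^p$ and $\lambda/(\gamma n)\le q_\ell^p\le\lambda/\gamma+(d_{\max}/\varepsilon)^p$. So all scales lie within polynomial factors of $[d_{\min},d_{\max}]$. ∎

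## B Missing Details from Section 4

For an active site $z$ and a cluster $Q\in\operatorname{path}(P_z)$ with parent $P$, put $w(z,Q)=(a_z/\Delta_Q)^\alpha\nu(P)$. A site $y$ can lie in $P$ only if $\Delta_P\ge\max\{a_z,d(z,y)\}$. Summing a geometric series and using (3), we get

$$\sum_{Q\in\operatorname{path}(P_z)}w(z,Q)\le\frac{R^\alpha}{1-R^{-\alpha}}\sum_y\nu(y)\kappa_z(y)\le W.\tag{11}$$

Because of this bound, errors do not accumulate with the depth of the tree.

### B.1 Proof of Lemma 9

For (i), admissibility follows from (P1). If $y(P_z)\ge1$, then $C$ has a center within distance $a_z$ of $z$, so $g_z(\psi(z,C))=0$. Otherwise, observe that $h(P_z)$ counts each center at most once, and overestimates its distance from $z$. Hence $\psi(z,C)\ge\min\{1,a_z^\alpha h(P_z)\}$, and the term of $z$ in $J(C)$ is at most its charge.

For (ii), we first check the padding estimate of [21] for our hashed order.

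**Claim 14.** *Fix $\tau$, a level of scale $\Delta$, a site $z$ and $r\le\Delta/8$. The partition at this level splits $B(z,r)$ with probability at most*

$$O(r/\Delta)\,\ln\frac{\nu(B(z,\Delta))}{\nu(B(z,\Delta/8))}.$$

**Proof:** In any set of $j$ tokens, each token comes first with probability $O(1/j)$. To see this, let $q\ge j$ be the field size, and condition on the token's hash value $v\in\{0,\dots,q-1\}$. The number of other tokens with a smaller hash is a sum of $4$-wise independent indicators, with mean $\mu=(j-1)v/q$. By the fourth moment inequality, it is zero with probability at most $\min\{1,4/\mu^2\}$. Averaging over $v$ gives $O(1/j)$.

The ball is not split if the first token in $B(z,\beta\Delta+r)$ lies in $B(z,\beta\Delta-r)$. Given $\beta$, this fails with probability at most

$$O\Big(1-\frac{\nu(B(z,\beta\Delta-r))}{\nu(B(z,\beta\Delta+r))}\Big)\le O\Big(\ln\frac{\nu(B(z,\beta\Delta+r))}{\nu(B(z,\beta\Delta-r))}\Big).$$

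The integral of the logarithm over $\beta\Delta\in[\Delta/4,\Delta/2]$ telescopes to at most $2r\ln\big(\nu(B(z,\Delta))/\nu(B(z,\Delta/8))\big)$. ∎

Fix an admissible $S$, and let $S_{\rm new}=S\setminus L$, so that $|S_{\rm new}|\le s$. For $c\in P_z$, put $\hat\kappa_z(c)=1$. For $c\notin P_z$, put $\hat\kappa_z(c)=\min\{1,a_z^\alpha K(Q,Q')\}$, where $Q\ni z$ and $Q'\ni c$ are distinct siblings. Then $\hat\kappa_z\le\kappa_z$.

**Claim 15.** *Outside a fixed set of sites of mass at most $\delta s$, every active $z$ satisfies $\mathbb E\sum_{c\in S}(\kappa_z(c)-\hat\kappa_z(c))\le\delta$.*

**Proof:** Apply Claim 11 to $S_{\rm new}$ and $\nu$, and recall that $L\le\nu$. Outside a set of mass $s/\Lambda=\delta s$, every site $z$ satisfies $S(B(z,r))\le2\Lambda\nu(B(z,2r))$ for all $r>0$. Fix an active site of this kind.

For $j\ge0$, put $r_j=2^ja_z$ and $\nu_j=2^{-j\alpha}\nu(B(z,2r_j))>0$. By (3), $\sum_j\nu_j=O(\Gamma)$. Let shell $0$ be $B(z,r_0)$, and for $j\ge1$ let shell $j$ be $B(z,r_j)\setminus B(z,r_{j-1})$. The centers of $S$ in shell $j$ have total kernel value $O(\Lambda\nu_j)$.

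Call shell $j$ *good* if no scale lies in $[r_j/\log R,\,16r_j]$, and no level of scale above $16r_j$ splits $B(z,r_j)$. A point $c$ of a good shell either lies in $P_z$, or is separated from $z$ by siblings of scale below $r_j/\log R$. In both cases, $\hat\kappa_z(c)\ge(1-O(1/\log R))\kappa_z(c)$.

Each power of two is a scale with probability at most $1/\log R$. For $l\ge4$, let $\Delta$ be the power of two in $(r_{j+l},2r_{j+l}]$. For this $\Delta$, the logarithm in Claim 14 is at most

$$\ln(2^{l\alpha}\nu_{j+l}/\nu_j)\le l\alpha+\nu_{j+l}/\nu_j.$$

Therefore

$$\Pr[\text{shell }j\text{ is not good}]\le\frac{O(1)}{\log R}\Big(\log\log R+\sum_{l\ge4}2^{-l}\,\frac{\nu_{j+l}}{\nu_j}\Big).$$

Multiply by $O(\Lambda\nu_j)$, sum over $j$, and add the loss in the good shells. The expected loss is $O(\Lambda\Gamma\log\log R/\log R)$. We choose $R$ so that this is at most $\delta$. ∎

**A plan for $S$.** Let $X=L\setminus S$. Call a cluster $Q$ *overloaded* if $S_{\rm new}(Q)>\Lambda\nu(Q)$. The root is not overloaded. Park each center of $S_{\rm new}$ at the highest overloaded cluster containing it, or at its leaf if there is none. Then (P1) holds. So does (P2), because overloaded clusters have $N=0$.

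The highest overloaded clusters are disjoint, so the sites in them have mass at most $\delta s$. For any other active site $z$, equation (4) gives

$$y(P_z)+a_z^\alpha h(P_z)\ge\sum_{c\in S}\hat\kappa_z(c).$$

Here a center parked at $P_z$ itself contributes $(a_z/\Delta_{P_z})^\alpha\ge1$. So $z$ is charged at most $\nu(z)\,g_z(\sum_c\hat\kappa_z(c))$. Kept centers of $L$ are not charged, and the other sites have mass at most $5s$. By Claim 15, the expected total charge is at most $J(S)+7\delta s$.

It remains to enforce (P3). Suppose that $j>T$ centers are parked at the children of $P$. Then $j\le N(P)\le\Lambda\nu(P)$. Divide these centers into $T$ groups of size at most $2j/T$. Independently send each group to a random child, choosing $Q'$ with probability $\pi(Q')/j$. This changes no $N(\cdot)$ and no $y(\cdot)$.

For each child $Q$, the change in $e(Q)$ has mean zero and variance at most $2j^2\Delta_Q^{-2\alpha}/T$. So $a_z^\alpha e(Q)$ changes by at most $\Lambda\sqrt{2/T}\,w(z,Q)$ in expected absolute value. By (11), $a_z^\alpha h(P_z)$ changes by at most $\delta$ in expected absolute value. The resulting plan has expected value at most $J(S)+12\delta s$, which proves (ii). ∎

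### B.2 Proof of Lemma 10

A cluster may have many children, so we merge once more, into a constant number of classes. We use a weighted form of the weak regularity lemma [16].

**Claim 16.** *Let $Y$ be a matrix with entries in $[0,1]$, with row weights $\omega_i\ge0$ and column weights $\nu_j\ge0$. For fixed $\zeta>0$, we can partition the columns into $2^{O(1/\zeta^2)}$ classes, in deterministic polynomial time, so that the following holds. Let $\bar Y_{ij}$ be the $\nu$-average of row $i$ over the class of $j$, or $0$ if that class has weight $0$. Whenever $|v_j|\le\nu_j$ for all $j$,*

$$\sum_i\omega_i\Big|\sum_j(Y-\bar Y)_{ij}v_j\Big|\le\zeta\sum_i\omega_i\sum_j\nu_j.$$

**Proof:** We may assume that both weight vectors sum to $1$. The worst case of the left side is the maximum of $\sum_{i,j}\omega_i\nu_j(Y-\bar Y)_{ij}\sigma_i\chi_j$ over signs $\sigma_i,\chi_j$. For any real matrix, the deterministic polynomial-time algorithm of Alon and Naor [2] finds signs that achieve an absolute constant fraction $c_0>0$ of such a maximum.

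Start with one class, and stop when the value found is below $c_0\zeta$. Otherwise, split every class according to $\chi$ and repeat. The matrix $\bar Y$ is the orthogonal projection of $Y$, in $L^2(\omega\times\nu)$, onto the matrices whose rows are constant on classes. After the split, this space contains the unit vector $(\sigma_i\chi_j)$. So $\|\bar Y\|^2$ grows by at least $c_0^2\zeta^2$. It never exceeds $1$, so there are $O(1/\zeta^2)$ splits. ∎

**Approximate charges.** Put $\zeta=\delta^2/(\Lambda W^2)$. For each non-leaf cluster $P$, apply Claim 16 with rows and columns indexed by its children. Take $Y_{QQ}=0$, and $Y_{QQ'}=\Delta_Q^\alpha K(Q,Q')$ for $Q\ne Q'$. The column weights are $\nu(Q')$, and the row weights are

$$\omega(Q)=\sum_{z\text{ active}:\ Q\in\operatorname{path}(P_z)}\nu(z)\,w(z,Q).$$

These choices do not depend on the plan.

For a plan, write $y(Q')=L(Q')+v(Q')$, where $v=N-X$. By (P2) and $X\le\nu$, we have $|v(Q')|\le\Lambda\nu(Q')$. We keep the contribution of $L$ exact and approximate only that of $v$:

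$$\bar e(Q)=e(Q)-\Delta_Q^{-\alpha}\sum_{Q'}(Y-\bar Y)_{QQ'}\,v(Q').$$

For $Q\in\operatorname{path}(P_z)$ with parent $P$, the error seen by $z$ is

$$a_z^\alpha|\bar e(Q)-e(Q)|=\frac{w(z,Q)}{\nu(P)}\Big|\sum_{Q'}(Y-\bar Y)_{QQ'}\,v(Q')\Big|.\tag{12}$$

Call $P$ *busy* if $N(P)+X(P)>(\delta/W)\nu(P)$. If $P$ is not busy, then (12) is at most $(\delta/W)w(z,Q)$. By (11), these errors add up to at most $\delta$ for each site. The sites with $y(P_z)=0$ have mass at most $5s$, so the value changes by at most $5\delta s$.

If $P$ is busy, then Claim 16 bounds the $\nu$-weighted sum of (12) over all sites by $\zeta\Lambda\sum_Q\omega(Q)$, where $Q$ ranges over the children of $P$. The highest busy clusters are disjoint, and their values of $N+X$ sum to at most $2s$. So their total mass is at most $2sW/\delta$. By (11), all busy clusters together change the value by at most

$$\zeta\Lambda W\cdot2sW/\delta=2\delta s.$$

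Finally, we discretize. Let $I$ be the number of levels, and let $h_0=\delta/(I\max_za_z^\alpha)$. Put $\bar h(\text{root})=0$. For a child $Q$ of $P$, obtain $\bar h(Q)$ by rounding $\bar h(P)+\max\{0,\bar e(Q)\}$ down to the grid

$$\{0\}\cup\{h_0(1+\delta/I)^j:j\ge0\}.$$

Since $e(Q)\ge0$, taking the positive part does not increase the error. The rounding changes $\min\{1,a_z^\alpha\bar h(P_z)\}$ by at most $2\delta$ in total. Hence, for *every* plan, using $\bar h$ in place of $h$ changes the value by $O(\delta)s$. As $\bar e(Q)\le3k\Delta_Q^{-\alpha}$, only polynomially many grid values occur.

**The dynamic program.** We minimize the approximate value exactly. A state is a tuple $(P,N(P),X(P),\bar h(P))$ with $N(P),X(P)\le s$ and $N(P)\le\Lambda\nu(P)$. Its entry is the least total approximate charge of the sites whose home is $P$ or a descendant of $P$. The state itself determines the charges of the sites with home $P$. At a leaf, we require $N(P)=0$ and $X(P)\le L(P)$.

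At any other cluster $P$, we enumerate:

1. the at most $T$ children with $\pi>0$, together with their values of $\pi$;
2. the sum of $v$ over each class, which is an integer in $[-s,s]$.

There are polynomially many choices, because $T$ and the number of classes are constants. The rows of $\bar Y$ are constant on classes, so each choice determines $\bar e(Q)$, and hence $\bar h(Q)$, for every child $Q$.

It remains to choose $(N(Q),X(Q))$ for the children so as to minimize the sum of their entries. The choice must produce the enumerated class sums, and must satisfy

$$\sum_Q\big(N(Q)+\pi(Q)\big)=N(P),\qquad\sum_QX(Q)=X(P).$$

We scan the children, keeping the best total for each value of these partial sums. There are constantly many sums, each an integer in $[-s,s]$, so this takes polynomial time.

At the root, we take the best state that has $\bar h=0$ and satisfies (P1). The corresponding plan minimizes the approximate value, so its true value is within $O(\delta)s$ of the minimum. ∎
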